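\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{\Large\bfseries A short proof of the partial condition number formulas\\ for the indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}\\

Li and Wang expressed the condition number of a linear function of the indefinite least squares solution as the norm of a matrix built from Kronecker products. For Euclidean norms and positive scalar weights, they reduced it to two closed forms. We give a short, self-contained proof of these results and of the corresponding $\infty$-norm formula. The closed forms are shown to be two ways of evaluating the Frobenius norm of one matrix of rank at most two: one expands the square, and the other applies the Pythagorean theorem along the residual. This argument uses neither Kronecker products nor matrix factorizations. The general expression is proved for all norms when no data weight vanishes, and for all weights when the norm on the data is absolute. An example shows that it can fail otherwise, and we give a version valid in every case.

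\vspace{.3cm}
\noindent{\em AMS classification:} 65F20, 65F35, 15A12, 15A60

\vspace{.2cm}
\noindent{\em Keywords:} Indefinite least squares problem; Partial condition number; Normwise condition number; Mixed and componentwise condition number; Rank-two matrix

\section{Introduction}\label{sec.1}

Given $A\in\R^{m\times n}$ with $m\ge n$ and $b\in\R^m$, the indefinite least squares (ILS) problem is
\begin{equation}\label{ils}
{\rm ILS:}\quad \min_{x\in\R^n}\,(b-Ax)^TJ(b-Ax),\qquad
J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},\quad p+q=m.
\end{equation}
Our standing assumption is that $M=A^TJA$ is positive definite. The minimizer is then unique, and it and its residual satisfy
\[
x=x(A,b)=M^{-1}A^TJb,\qquad r=b-Ax,\qquad A^TJr=0.
\]
The choice $J=I_m$ gives the linear least squares (LLS) problem. For a fixed $L\in\R^{n\times k}$, the condition number of $L^Tx(A,b)$ is called a partial condition number.

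The ILS problem goes back to Chandrasekaran et al.\ \cite{CGS}. Bojanczyk et al.\ \cite{BHP} obtained a first-order perturbation bound, which Grcar \cite{Grcar2} showed can be far from attainable. Li et al.\ \cite{LWY} found the mixed and componentwise condition numbers. For the LLS problem, exact formulas in a weighted Frobenius norm are due to Gratton \cite{Gratton} and, for general $L$, to Arioli et al.\ \cite{ABG}.

Li and Wang \cite{LW} gave one expression for the partial condition number of \eqref{ils} under general norms and weights. From it they derived two closed forms for the 2-norm with positive scalar weights, and a formula for the $\infty$-norm \cite[Theorems 3.1, 3.2 and 3.8]{LW}. Most of the work lies in the closed forms. Their proof multiplies a $k\times mn$ matrix of Kronecker products by its transpose, using four rules for such products. It then writes down a block matrix and checks that it factors the result. Wang et al.\ \cite{WLY}, who allow equality constraints, compute the same product and follow it with block Cholesky factorizations. These are the two proofs known to us; we have not been able to consult the later paper \cite{WM}.

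In this paper, both the Kronecker computation and the factorization are removed. A scalar function $u^TL^Tx$ responds to perturbations of $A$ only through the matrix
\[
G=ry^T-Ayx^T,\qquad y=M^{-1}Lu.
\]
Expanding $\|G\|_F^2$ gives the first closed form. Splitting $G$ along $r$ and its orthogonal complement gives the second, whose blocks therefore need not be known in advance. Each step takes one line, and neither depends on the other.

Testing the derivative against a vector is an established idea. It is the dual technique of Baboulin and Gratton \cite{BG09}, who also used adjoints for the normwise conditioning of total least squares \cite{BG11}. Grcar \cite{Grcar1} studied spectral condition numbers of the LLS problem through nuclear norms of rank-two matrices. The closest work is that of Diao and Zhou \cite{DZ}: our identity \eqref{key} is the adjoint formula of their Lemma 4, which they apply to componentwise perturbations. Our contribution is the observation that both 2-norm formulas can be read off from $G$. We derive the identity afresh, and no result of the papers above is assumed.

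Two details of the statements in \cite{LW} need attention. The general expression requires a compatibility condition between the data norm and the zero weights. This condition holds in all the standard cases, including every H\"older norm, but cannot be dropped. Also, the second closed form is undefined when $r=0$, so we state it in a way that covers this case.

Section \ref{sec.2} fixes the notation. Section \ref{sec.3} contains the three theorems and their proofs, and Section \ref{sec.4} concludes.

\section{Preliminaries}\label{sec.2}

For a real number $c$, put $c^\ddag=1/c$ if $c\ne0$, and put $0^\ddag=1$. For arrays $X,Y$ of the same size, $X/Y$ has entries $Y_{ij}^\ddag X_{ij}$, and $|X|$ has entries $|X_{ij}|$. Thus $a/\xi=\diag^\ddag(\xi)a$ for vectors, where $\diag^\ddag(\xi)=\diag(\xi_1^\ddag,\dots,\xi_k^\ddag)$. The operator $\vc$ stacks the columns of a matrix, and $\vc(E,f)$ means $\vc([E,f])$.

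Fix weights $\Psi\in\R^{m\times n}$ and $\beta\in\R^m$, not both zero, and $\xi\in\R^k$. A scalar weight stands for a constant array. Fix also norms $\|\cdot\|_\mu$ on $\R^{mn+m}$ and $\|\cdot\|_\nu$ on $\R^k$, and let $\|\cdot\|_{\mu,\nu}$ be the induced matrix norm. A perturbation $(E,f)$ of $(A,b)$ is \emph{admissible} if it vanishes in every position where $(\Psi,\beta)$ does. Its size is
\[
\|(E,f)\|=\|\vc(E/\Psi,f/\beta)\|_\mu .
\]

\begin{definition}[\cite{LW}]\label{def}
Let $g(A,b)=L^Tx(A,b)$. The partial unified condition number of \eqref{ils} is
\[
\kappa_{ILS}(A,b)=\lim_{\delta\to0}\ \sup_{0<\|(E,f)\|\le\delta}
\frac{\left\|\big(g(A+E,b+f)-g(A,b)\big)/\xi\right\|_\nu}{\|(E,f)\|},
\]
where only admissible perturbations are allowed.
\end{definition}

Let $W=\diag(\vc(\Psi,\beta))$, and let $Q$ be obtained from $W$ by replacing each nonzero entry by $1$. The admissible perturbations are exactly those of the form
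\begin{equation}\label{param}
\vc(E,f)=Wz\quad\text{with}\quad z=Qz,\qquad\text{and then}\quad \|(E,f)\|=\|z\|_\mu .
\end{equation}
The compatibility condition mentioned in Section \ref{sec.1} is
\begin{equation}\label{compat}
\|Qz\|_\mu\le\|z\|_\mu\quad\text{for all } z.
\end{equation}

\begin{remark}{\rm
If no entry of $(\Psi,\beta)$ is zero, then $Q=I$ and \eqref{compat} holds for every norm. It also holds for all weights if the norm is absolute, that is, depends only on $|z|$. Indeed, $Qz$ is the average of $z$ and $(2Q-I)z$, and these two vectors differ only in signs.
}\end{remark}

The general expression in \cite{LW} is written with the Kronecker product $\otimes$ and the vec-permutation matrix $\Pi_{mn}$. To interpret it we need only \cite[Chapter 4]{HJ}
\begin{equation}\label{vec}
\vc(XYZ)=(Z^T\otimes X)\vc(Y),\qquad \Pi_{mn}\vc(E)=\vc(E^T).
\end{equation}

Finally, let $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$, so that $\|X\|_F^2=\langle X,X\rangle$ and $\langle X,ac^T\rangle=a^TXc$. For a unit vector $h$, the Pythagorean theorem applied to each column of $X$ gives
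\begin{equation}\label{pyth}
\|X\|_F^2=\|X^Th\|_2^2+\|(I-hh^T)X\|_F^2 .
\end{equation}

\section{The partial condition numbers of the ILS problem}\label{sec.3}

For small $E$, the matrix $\widetilde M=(A+E)^TJ(A+E)$ is positive definite and $\widetilde M^{-1}=M^{-1}+O(\|E\|_F)$. Since $A^TJr=0$, the solution $\widetilde x=x(A+E,b+f)$ satisfies
\[
\widetilde M(\widetilde x-x)=(A+E)^TJ(r+f-Ex)=E^TJr+A^TJ(f-Ex)+E^TJ(f-Ex).
\]
The last term is quadratic in $(E,f)$. Hence $L^T(\widetilde x-x)=\ell(E,f)+O(\|(E,f)\|^2)$, where
\begin{equation}\label{lin}
\ell(E,f)=L^TM^{-1}\big(E^TJr+A^TJ(f-Ex)\big).
\end{equation}
The remainder changes the quotient in Definition \ref{def} by $O(\delta)$, uniformly in $(E,f)$. As $\ell$ is linear,
\begin{equation}\label{max}
\kappa_{ILS}(A,b)=\max\big\{\|\ell(E,f)/\xi\|_\nu:\ (E,f)\text{ admissible},\ \|(E,f)\|\le1\big\}.
\end{equation}
In coordinates, this is the general expression.

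\begin{theorem}\label{thm.gen}
Let $C=\diag^\ddag(\xi)M_{g'}W$, where
\[
M_{g'}=\Big[\big((Jr)^T\otimes(L^TM^{-1})\big)\Pi_{mn}-x^T\otimes(L^TM^{-1}A^TJ),\ \ L^TM^{-1}A^TJ\Big].
\]
For all norms and weights,
\begin{equation}\label{gen0}
\kappa_{ILS}(A,b)=\max\{\|Cz\|_\nu:\ z=Qz,\ \|z\|_\mu\le1\}.
\end{equation}
If \eqref{compat} holds, in particular if $(\Psi,\beta)$ has no zero entry or $\|\cdot\|_\mu$ is absolute, then
\begin{equation}\label{gen}
\kappa_{ILS}(A,b)=\big\|\diag^\ddag(\xi)\,M_{g'}\,\diag(\vc(\Psi,\beta))\big\|_{\mu,\nu}.
\end{equation}
\end{theorem}
\emph{Proof}. By \eqref{vec}, $M_{g'}\vc(E,f)=\ell(E,f)$, so \eqref{param} turns \eqref{max} into \eqref{gen0}. Replacing $z$ by $Qz$ leaves $Cz$ unchanged, and under \eqref{compat} it does not increase $\|z\|_\mu$. The constraint $z=Qz$ may then be dropped, which gives \eqref{gen}. $\square$

\begin{remark}{\rm
Formula \eqref{gen} is \cite[Theorem 3.1]{LW}, where it comes from the same substitution and \eqref{compat} is not mentioned. Without that condition it can be false. Take $J=\diag(1,-1)$, $A=b=\beta=[1,0]^T$, $\Psi=0$, $L=\xi=1$, $\|\cdot\|_\nu=|\cdot|$ and
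\[
\|z\|_\mu=\max\{|z_1+z_3|,\ |z_2|,\ |z_3|/2,\ |z_4|\}.
\]
Then $C=[0,0,1,0]$ and $Q=\diag(0,0,1,0)$, so $\kappa_{ILS}(A,b)=1$ by \eqref{gen0}. However, $z=[-2,0,2,0]^T$ has $\|z\|_\mu=1$ and $Cz=2$.
}\end{remark}

We turn to the closed forms. They are proved directly from \eqref{lin} and \eqref{max}, without the matrix $M_{g'}$.

\begin{theorem}[2-norm]\label{thm.2}
Let $\mu=\nu=2$, and let $\Psi,\beta,\xi$ be positive scalars. Put $h=r/\|r\|_2$ if $r\neq0$, and let $h\in\R^m$ be any unit vector if $r=0$. Then
\begin{equation}\label{closed}
\kappa_{ILS}(A,b)=\frac{\big\|L^TM^{-1}SM^{-1}L\big\|_2^{1/2}}{\xi}=\frac{\big\|L^TM^{-1}K\big\|_2}{\xi},
\end{equation}
where
\begin{align*}
S&=\Psi^2\|r\|_2^2I_n+\big(\Psi^2\|x\|_2^2+\beta^2\big)A^TA-\Psi^2\big(xr^TA+A^Trx^T\big),\\
K&=\Big[\Psi\big(\|r\|_2I_n-A^Thx^T\big),\ \ -\beta A^T,\ \ \Psi\|x\|_2A^T(I_m-hh^T)\Big].
\end{align*}
\end{theorem}
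\emph{Proof}. For $u\in\R^k$, put $y=M^{-1}Lu$ and $G=ry^T-Ayx^T$. By \eqref{lin},
\begin{equation}\label{key}
u^T\ell(E,f)=r^TJEy+(Ay)^TJ(f-Ex)=\langle JE,G\rangle+\langle Jf,Ay\rangle .
\end{equation}
Since $J$ is orthogonal, the pair $(JE/\Psi,Jf/\beta)$ ranges over the Euclidean unit ball in \eqref{max}. By the Cauchy--Schwarz inequality and its equality case, the maximum of \eqref{key} over this ball is $N(y)$, where
\[
N(y)^2=\Psi^2\|G\|_F^2+\beta^2\|Ay\|_2^2 .
\]
Maximizing also over unit vectors $u$ gives $\xi\,\kappa_{ILS}(A,b)=\max_{\|u\|_2=1}N(M^{-1}Lu)$. Now evaluate $\|G\|_F^2$ in two ways, first by expanding the square and then by \eqref{pyth}, using $r=\|r\|_2h$:
\begin{align}
\|G\|_F^2&=\|r\|_2^2\|y\|_2^2-2(x^Ty)(r^TAy)+\|x\|_2^2\|Ay\|_2^2,\label{way1}\\
\|G\|_F^2&=\big\|\,\|r\|_2\,y-xh^TAy\,\big\|_2^2+\|x\|_2^2\,\big\|(I_m-hh^T)Ay\big\|_2^2.\label{way2}
\end{align}
The first line gives $N(y)^2=y^TSy$, so the symmetric matrix $S$ is positive semidefinite. The second gives $N(y)=\|K^Ty\|_2$. Setting $y=M^{-1}Lu$ and taking the maximum over unit $u$ yields the two expressions in \eqref{closed}. $\square$

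\begin{remark}{\rm
For $r\ne0$, the first block of $K$ is $\Psi\|r\|_2(I_n-A^Trx^T/\|r\|_2^2)$, so \eqref{closed} is exactly the pair of formulas in \cite[Theorem 3.2]{LW}. For the LLS problem, $A^Tr=0$ removes the middle term of \eqref{way1}, and we recover the formula of \cite{ABG}.
}\end{remark}

\begin{remark}{\rm
The proof also identifies a worst perturbation. Suppose that $L\neq0$ and that $u$ is a maximizing unit vector. The equality case of the Cauchy--Schwarz inequality shows that the maximum in \eqref{max} is attained at
\[
E=\frac{\Psi^2}{N(y)}\,J(ry^T-Ayx^T),\qquad f=\frac{\beta^2}{N(y)}\,JAy .
\]
All columns of $[E,f]$ lie in the span of $Jr$ and $JAy$, so this matrix has rank at most two.
}\end{remark}

Identity \eqref{key} does not depend on the norms, and it also describes the $\infty$-norm case.

\begin{theorem}[$\infty$-norm]\label{thm.inf}
Let $\mu=\nu=\infty$, and let $y_1,\dots,y_k$ be the columns of $M^{-1}L$. Then, for all weights,
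\begin{equation}\label{inf}
\kappa_{ILS}(A,b)=\left\|\frac{|M_{g'}|\,|\vc(\Psi,\beta)|}{|\xi|}\right\|_\infty
=\max_{1\le i\le k}|\xi_i^\ddag|\Big(\big\langle|\Psi|,|ry_i^T-Ay_ix^T|\big\rangle+\big\langle|\beta|,|Ay_i|\big\rangle\Big).
\end{equation}
\end{theorem}
\emph{Proof}. The $\infty$-norm is absolute, so \eqref{gen} applies. The induced norm is the largest absolute row sum, which gives the first expression. Taking $u$ to be the $i$th coordinate vector in \eqref{key} shows that the $i$th row of $M_{g'}$ is $\vc\big(J(ry_i^T-Ay_ix^T),JAy_i\big)^T$. Since $J$ only changes signs, the second expression follows. $\square$

\begin{remark}{\rm
The first expression in \eqref{inf} is \cite[Theorem 3.8]{LW}. With $\Psi=A$ and $\beta=b$, it gives the partial mixed condition number for $\xi=\|L^Tx\|_\infty\neq0$ and the partial componentwise condition number for $\xi=L^Tx$. For these weights, the second expression is a rearrangement of the formulas in \cite{DZ}.
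}\end{remark}

\section{Conclusion}\label{sec.4}

We have derived the partial unified condition number of the ILS problem from the normal equations, together with its 2-norm and $\infty$-norm forms. The unified expression holds under \eqref{compat}, and \eqref{gen0} replaces it when that condition fails. The simplification lies in the 2-norm theorem for positive scalar weights, where the Kronecker computation and the subsequent factorization give way to the two identities \eqref{way1} and \eqref{way2}. The structured condition numbers, the total least squares application and the statistical estimates in \cite{LW} are not treated here.

\end{document}
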